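# A DIRECT PROOF OF THE $C^{1,1}$ PROPERTY FOR PROX-REGULAR, SUBDIFFERENTIALLY CONTINUOUS FUNCTIONS WITH LIPSCHITZ-LIKE SUBDIFFERENTIALS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider a lower semicontinuous function on a Hilbert space that is prox-regular and subdifferentially continuous at a point for some subgradient. Bačák, Borwein, Eberhard, and Mordukhovich proved that if its subdifferential is Lipschitz-like around this pair, then near the point the subdifferential reduces to a Lipschitz continuous gradient. We derive this theorem, including the Lipschitz constant, directly from the definitions. The proof rests on one two-sided estimate, adapted from a classical argument for convex functions. It uses no infimal convolutions, monotone operators, variational principles, or mean value theorems.

2020 *Mathematics Subject Classification.* 49J52, 49J53, 46C05.

*Key words and phrases.* Prox-regular functions, subdifferential continuity, Aubin property, Fréchet differentiability.

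## 1. INTRODUCTION

This paper concerns a rigidity property of the *prox-regular* functions of Poliquin and Rockafellar [9]. For such a function, under *subdifferential continuity*, the subdifferential can be *Lipschitz-like* in the sense of Aubin [1] only by being locally single-valued. In Hilbert spaces this is the principal result of Bačák, Borwein, Eberhard, and Mordukhovich [2, Theorem 5.4], who also explain its bearing on the failure of metric regularity for variational systems. Our purpose is to give it a short and elementary proof.

Results of this kind originate in the theory of *monotone* mappings. Kenderov [6] showed that inner semicontinuity forces a monotone mapping to be single-valued; see Dontchev and Hager [3] for the Lipschitz-like case. Levy and Poliquin [7] passed to generalized monotonicity and treated prox-regular functions in finite dimensions.

The Hilbert space proof in [2] proceeds by *regularization*. It shows that the Moreau envelopes of the function are $C^{1,1}$ on a common neighborhood with controlled constants, and it recovers the subdifferential from their gradients by weak limits. A subdifferential criterion for convexity then makes the function both para-convex and para-concave, and a theorem of Hiriart-Urruty and Plazanet [4] completes the argument. The relation between Lipschitz-like properties of subdifferentials and $C^{1,\omega(\cdot)}$ regularity was later studied by Jourani, Thibault, and Zagrodny [5]. We have not been able to consult the text of [5], so we make no comparison with its proofs and claim no priority for the extensions in Section 4.

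Our proof writes the prox-regularity inequality at two nearby points of the subdifferential graph. Adding the two inequalities would give hypomonotonicity and discard the function values. Kept apart, they bound the first-order remainder of the function from both sides, and the Lipschitz-like property makes both bounds quadratic. Thus differentiability comes first, and single-valuedness follows from it.

The two-sided estimate is borrowed from convex analysis. It is the standard way to show that a continuous convex function is Fréchet differentiable wherever its subdifferential has a norm-continuous selection; see Phelps [8, Proposition 2.8]. Our observation is that a localized form of this estimate yields the whole of [2, Theorem 5.4].

Section 2 recalls the definitions. Section 3 contains the main result, Theorem 3.1, whose proof invokes none of the results cited above. Section 4, which is not needed for that proof, records two extensions and shows that neither prox-regularity nor subdifferential continuity can be omitted.

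## 2. BASIC DEFINITIONS

Throughout, $H$ is a real Hilbert space, $B_\rho(x)$ is the open ball with center $x$ and radius $\rho$, and $f:H\to(-\infty,\infty]$. The following notions are those used in [2].

**Definition 2.1.** *Let $f(x)<\infty$.*

(i) *The* PROXIMAL SUBDIFFERENTIAL *$\partial_{\rm p}f(x)$ consists of all $p\in H$ such that, for some $s\ge0$ and all $y$ near $x$,*
$$f(y)\ge f(x)+\langle p,y-x\rangle-\frac s2\|y-x\|^2.$$

(ii) *The (limiting)* SUBDIFFERENTIAL *$\partial f(x)$ consists of all weak limits of sequences $p_n\in\partial_{\rm p}f(x_n)$ with $x_n\to x$ and $f(x_n)\to f(x)$.*

*Both sets are empty when $f(x)=\infty$.*

**Definition 2.2.** *Let $\bar v\in\partial f(\bar x)$.*

(i) *The function $f$ is* PROX-REGULAR *at $\bar x$ for $\bar v$ if there are $\eta>0$ and $r\ge0$ such that*
$$f(y)\ge f(x)+\langle v,y-x\rangle-\frac r2\|y-x\|^2 \tag{1}$$
*whenever $x,y\in B_\eta(\bar x)$, $v\in\partial f(x)\cap B_\eta(\bar v)$, and $|f(x)-f(\bar x)|<\eta$.*

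(ii) *The function $f$ is* SUBDIFFERENTIALLY CONTINUOUS *at $\bar x$ for $\bar v$ if for each $\eta>0$ there is $\delta>0$ such that $|f(x)-f(\bar x)|<\eta$ whenever $x\in B_\delta(\bar x)$ and $\partial f(x)\cap B_\delta(\bar v)\ne\emptyset$.*

(iii) *The mapping $\partial f$ is* LIPSCHITZ-LIKE *around $(\bar x,\bar v)$ with modulus $L\ge0$ if there is $\gamma>0$ such that, whenever $x,y\in B_\gamma(\bar x)$ and $v\in\partial f(x)\cap B_\gamma(\bar v)$,*
$$\|w-v\|\le L\|y-x\|\quad\text{for some } w\in\partial f(y). \tag{2}$$

## 3. LIPSCHITZ-LIKE SUBDIFFERENTIALS AND SMOOTHNESS

The statement below contains [2, Theorem 5.4]. That theorem also assumes that $f$ is lower semicontinuous and that $\bar x\in\operatorname{int}(\operatorname{dom}\partial f)$; we need neither assumption.

**Theorem 3.1.** *Let $f:H\to(-\infty,\infty]$ be prox-regular and subdifferentially continuous at $\bar x$ for $\bar v\in\partial f(\bar x)$, and let $\partial f$ be Lipschitz-like around $(\bar x,\bar v)$ with modulus $L\ge0$. Then there is $\varepsilon>0$ such that $f$ is finite and Fréchet differentiable on $B_\varepsilon(\bar x)$, and*
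$$\partial f(x)=\{\nabla f(x)\},\qquad \|\nabla f(y)-\nabla f(x)\|\le L\|y-x\|\qquad\text{for all } x,y\in B_\varepsilon(\bar x).$$

*Proof.* Take $\eta$ and $r$ from Definition 2.2(i), the corresponding $\delta$ from (ii), and $\gamma$ from (iii). With $\rho:=\min\{\eta,\delta,\gamma\}$, both (1) and (2) hold for all $x,y\in B_\rho(\bar x)$ and all $v\in\partial f(x)\cap B_\rho(\bar v)$. Put $\varepsilon:=\rho/(1+3L)$ and $U:=B_\varepsilon(\bar x)$.

*Step 1: $f$ is differentiable on $U$.* Fix $x\in U$. By (2) at $(\bar x,\bar v)$, there is $v\in\partial f(x)$ with $\|v-\bar v\|\le L\varepsilon<\rho$. For any $y\in U$, (2) at $(x,v)$ gives $w\in\partial f(y)$ with
$$\|w-v\|\le L\|y-x\|, \tag{3}$$
and so $\|w-\bar v\|\le3L\varepsilon<\rho$. Thus $f(x)$ and $f(y)$ are finite, and (1) applies at both $(x,v)$ and $(y,w)$. These two applications give, respectively, the first two inequalities in
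$$
\begin{aligned}
-\frac r2\|y-x\|^2&\le f(y)-f(x)-\langle v,y-x\rangle\\
&\le\langle w-v,y-x\rangle+\frac r2\|y-x\|^2\le\Big(L+\frac r2\Big)\|y-x\|^2,
\end{aligned} \tag{4}
$$
and (3) gives the last. Since $v$ does not depend on $y$, the function $f$ is Fréchet differentiable at $x$, with $\nabla f(x)=v\in\partial f(x)$.

*Step 2: $\nabla f$ is $L$-Lipschitz on $U$.* Let $z\in U$ and $p\in\partial_{\rm p}f(z)$. Evaluate the proximal inequality at $z+th$, divide by $t$, and let $t\downarrow0$. This gives $\langle\nabla f(z)-p,h\rangle\ge0$ for every $h\in H$. Hence
$$\partial_{\rm p}f(z)\subset\{\nabla f(z)\}\qquad\text{for all } z\in U. \tag{5}$$
By (1), the vector $w$ of Step 1 is a proximal subgradient at $y$. So $w=\nabla f(y)$, and (3) is the required Lipschitz estimate.

*Step 3: there are no other subgradients.* Let $x\in U$, and let $u\in\partial f(x)$ be arbitrary, not necessarily close to $\bar v$. Then $u$ is the weak limit of some $p_n\in\partial_{\rm p}f(x_n)$ with $x_n\to x$. By (5), $p_n=\nabla f(x_n)$ for large $n$. Since $\nabla f$ is continuous, $u=\nabla f(x)$. □

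## 4. EXTENSIONS AND EXAMPLES

**Remark 4.1.** The proof does not use completeness, and it uses the inner product only as a pairing with $|\langle v,h\rangle|\le\|v\|\,\|h\|$. Theorem 3.1 therefore holds with the same proof in any real normed space $X$, provided that subgradients are taken in $X^*$ and that Definition 2.1(ii) is read with weak$^*$ limits.

The rate in (2) is not essential for differentiability either. Under the inner semicontinuity considered by Kenderov, the same argument gives a $C^1$ conclusion.

**Proposition 4.2.** *Let $f$ be prox-regular and subdifferentially continuous at $\bar x$ for $\bar v\in\partial f(\bar x)$. Suppose that*
$$\lim_{y\to x}\operatorname{dist}\big(v,\partial f(y)\big)=0 \tag{6}$$
*for every pair $(x,v)$ with $v\in\partial f(x)$ in some neighborhood of $(\bar x,\bar v)$. Then $f$ is continuously Fréchet differentiable near $\bar x$, and $\partial f(x)=\{\nabla f(x)\}$ for all $x$ near $\bar x$.*

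*Proof.* Choose $\rho>0$ so that, for all $x\in B_\rho(\bar x)$ and $v\in\partial f(x)\cap B_\rho(\bar v)$, condition (6) holds and (1) holds for every $y\in B_\rho(\bar x)$. By (6) at $(\bar x,\bar v)$, there is an open ball $U\subset B_\rho(\bar x)$ centered at $\bar x$ on which $\partial f(x)\cap B_\rho(\bar v)\neq\emptyset$.

Fix $x\in U$ and $v$ in this intersection. By (6), for $y$ near $x$ we can select $w_y\in\partial f(y)\cap B_\rho(\bar v)$ with $w_y\to v$ as $y\to x$. The first two inequalities in (4), with $w=w_y$, show that $f(y)-f(x)-\langle v,y-x\rangle=o(\|y-x\|)$. Thus $\nabla f(x)=v$, and $f$ is Fréchet differentiable on $U$. As in Step 2, we obtain (5) and $w_y=\nabla f(y)$ for $y$ near $x$, so $\nabla f$ is continuous at $x$. Step 3 applies unchanged. □

Finally, neither assumption on $f$ in Theorem 3.1 can be dropped, even for lower semicontinuous functions on the real line. We start from a well-known construction; cf. Rockafellar [10].

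**Example 4.3** (prox-regularity is needed). There is a measurable set $A\subset\mathbb R$ such that both $A$ and its complement meet every nonempty open interval in positive measure; see [11]. Let $\chi_A$ be its characteristic function, and put
$$\varphi(x):=\int_0^x\big(2\chi_A(t)-1\big)\,{\rm d}t.$$
Since $\varphi$ is $1$-Lipschitz, $\partial\varphi(x)\subset[-1,1]$ for all $x$.

Let $|c|<1$. The derivative of $x\mapsto\varphi(x)-cx$ is positive almost everywhere on $A$ and negative almost everywhere off $A$. Every nonempty open interval therefore contains points $a<b$ at which this derivative is negative and positive, respectively. The minimum of $\varphi(x)-cx$ over $[a,b]$ is then attained at an interior point, where $c$ is a proximal subgradient of $\varphi$. Passing to limits gives $\partial\varphi(x)=[-1,1]$ for all $x$.

Thus $\varphi$ is continuous, hence subdifferentially continuous, and $\partial\varphi$ is Lipschitz-like with modulus $0$. Yet $\partial\varphi$ is nowhere single-valued.

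**Example 4.4** (subdifferential continuity is needed). With $\varphi$ as above, let $\psi(0):=0$ and $\psi(x):=\varphi(x)+2$ for $x\ne0$. This function is lower semicontinuous, with $\partial\psi(0)=\mathbb R$ and $\partial\psi(x)=[-1,1]$ for $x\ne0$. Hence $\partial\psi$ is Lipschitz-like around $(0,0)$ with $L=0$ and $\gamma=1$.

Moreover, $\psi(x)>1$ for $0<|x|<1$. It follows that $\psi$ is prox-regular at $0$ for $0$ with $\eta=1$ and $r=0$. Indeed, only $x=0$ meets the conditions of Definition 2.2(i), and $\psi(y)\ge vy$ whenever $|y|<1$ and $|v|<1$. Yet $\psi$ is discontinuous at $0$.
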